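# Beyond Rank: Near-Optimal Unconstrained Private GLMs for Every Feature Set

Claude

*Autonomous unpublished manuscript*

## Abstract

For unconstrained convex Lipschitz generalized linear models (GLMs), Song, Steinke, Thakkar and Thakurta gave a differentially private algorithm with excess empirical risk $\tilde O(\sqrt{\mathrm{rank}}/\varepsilon n)$. We replace the rank by two scale-sensitive quantities. Call a set of vectors $s$-independent if each is farther than $s$ from the span of the others. Let $\mathrm{rank}_s$ be the largest size of such a set of features, and let $\mathrm{mass}_s$ be the largest norm of a signed sum of such a set. We obtain excess empirical risk

$$\tilde O\left(\inf_{0<w\le s\le 1}\left\{\frac{1+\mathrm{mass}_s+s\sqrt{\mathrm{rank}_w}}{\varepsilon n}+\sqrt{\frac{sw}{\varepsilon n}}\right\}\right).$$

The algorithm uses no public data and is not told these quantities. The scale $s=1$ recovers the known dimension-independent rates, and smaller scales can improve them by polynomial factors.

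We also prove a lower bound for every feature set. The bound above is the minimax risk, up to logarithmic factors, when features are drawn from that set and an unknown rotation of it.

## 1 Introduction

Differentially private empirical risk minimization (ERM) over a bounded subset of $\mathbb R^p$ has worst-case excess risk $\tilde\Theta(\sqrt p/N)$, where $N=\varepsilon n$ [BST14]. Unconstrained GLMs escape this dependence on $p$ [JT14]. Song et al. [SSTT21] proved that private gradient descent attains $\tilde O(\sqrt{\mathrm{rank}}/N)$, where rank refers to the feature matrix, and they gave a matching worst-case lower bound. Arora et al. [ABGMU22] added the rate $\tilde O(N^{-1/2})$, which is optimal when the rank exceeds $N$. Li et al. [L+22] extended the analysis to gradients that only concentrate near low-dimensional subspaces; see also [LLL21].

All these algorithms scale their noise to the *longest* feature vector. Low-dimensional structure reduces the number of directions in which the noise does harm, but it does not reduce the noise itself. Methods that identify the important directions typically use public data [KRRT20, ZWB21]. Private subspace recovery at a dimension-free cost needs data that lie exactly in a subspace [SS21, KMMST25, MY26], or a singular-value gap that grows with the dimension [Tsf24].

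In this work we show that the noise can be reduced without identifying any subspace, and we determine how much is gained for every feature set.

### 1.1 Our Contributions

**A scale-sensitive upper bound:** In Section 3.1 we prove the bound in the abstract (Theorem 3.1). Taking $s=1$ and $w\to0$ gives $\sqrt{\mathrm{rank}}/N$, and taking $s=w=1$ gives $N^{-1/2}$. The table shows two consequences of $s<1$, derived in Section 4, with logarithms omitted.

| Features | [SSTT21, ABGMU22] | [L+22] | This work |
|---|---|---|---|
| Within $O(k^{-b})$ of some $k$-dimensional subspace, for every $k$ | $N^{-1/2}$ | $N^{-1+\frac1{2+2b}}$ | $N^{-1+\frac1{2+3b+2b^2}}$ |
| The same, with $b=1$ | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-6/7}$ |
| Vectors $j^{-1/2}e_j$ in an unknown orthonormal basis | $N^{-1/2}$ | $N^{-2/3}$ | $N^{-1}$ |

**A matching lower bound for every feature set:** In Section 3.2 we show that the same expression is a lower bound, up to a factor $O(\log^2n)$ (Theorem 3.6). The lower bounds of [SSTT21, ABGMU22] construct one hard feature set of each rank. Ours starts from an arbitrary feature set. In particular, every exponent in the last column is optimal.

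**Non-smooth optimization in a geometry that is never released:** Our noise has a data-dependent covariance. This idea, together with stable downweighting of outliers, comes from private mean estimation and least squares [BGSUZ21, BHS23, DHK23, B+24]. The benefits and limits of anisotropy for mean estimation are studied in [DJYZZ24, GLSUZ26].

Those mechanisms perturb a single estimate, whereas a non-smooth loss calls for repeated adaptive steps. We use logarithmically many steps of geometrically decreasing size, as in the localization method of [FKT20]. The new ingredient is to make the gradients along the trajectory a martingale. This keeps them small in every fixed direction, so that a small change of covariance has little effect.

**Limitations:** Our logarithmic factors are larger than those of [SSTT21], so private gradient descent remains preferable when $s=1$ is the best scale. The algorithm needs polynomially many non-private convex optimizations (Appendix B), but the polynomial is too large for practical use.

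## 2 Preliminaries

**Generalized linear models:** A data set is $D=((x_1,y_1),\dots,(x_n,y_n))$, with $x_i\in\mathbb R^p$ and $\|x_i\|\le1$. Its feature set is $X=\{x_1,\dots,x_n\}$. The loss $\ell(\cdot\,;y)$ is convex and $L$-Lipschitz, and

$$\ell_i(\theta)=\ell(\langle\theta,x_i\rangle;y_i),\qquad \mathcal L(\theta;D)=\frac1n\sum_i\ell_i(\theta).$$

The assumption $\|\partial\ell_i\|\le L$ of [SSTT21] reduces to this one, with the same rank: normalize each nonzero feature and move its length into the label.

Throughout, $n\ge3$, $1/n\le\varepsilon\le1$, $0<\delta\le1/2$ and $N=\varepsilon n$. The notation $\tilde O$ hides powers of $\log n$ and $\log(1/\delta)$. We write $\|v\|_C=\sqrt{v^\top Cv}$, $\Pi_V$ for the orthogonal projector onto $V$, and $[z]_\beta$ for $z$ truncated to $[-\beta,\beta]$.

**Differential privacy:** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$ for all events $S$ and all neighbors $D,D'$, meaning data sets that differ in one record. We use the following standard facts [DR14].

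- Privacy parameters add under composition.
- It suffices that the log-likelihood ratio of $\mathcal A(D)$ to $\mathcal A(D')$ is at most $\varepsilon$ with probability $1-\delta$ under $\mathcal A(D)$.
- If data sets differ in $k\le1/\varepsilon$ records, the inequality holds with parameters $(1,ek\delta)$.
- Given $H$ scores of sensitivity $\Delta$, the $\varepsilon$-DP exponential mechanism selects one within $O(\Delta\log(2H)/\varepsilon)$ of the best in expectation.

**Fact 2.1 (Concentration [BLM13, DS01]).** Let $g$ be a standard Gaussian vector and $t>0$.

1. If $\varphi$ is $\sigma$-Lipschitz, then $\mathbb Ee^{\varphi(g)-\mathbb E\varphi(g)}\le e^{\sigma^2/2}$ and $\operatorname{Var}\varphi(g)\le\sigma^2$.
2. For symmetric $\Delta$, $\Pr[g^\top\Delta g-\operatorname{tr}\Delta>2\|\Delta\|_F(\sqrt t+t)]\le e^{-t}$.
3. Let $k\le d$, and let a $d\times k$ matrix have independent $\mathcal N(0,1/d)$ entries. Its largest singular value is at most $1+\sqrt{k/d}+t$, and its smallest is at least $1-\sqrt{k/d}-t$. Each bound fails with probability at most $e^{-dt^2/2}$.
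4. If $u$ is uniform on the unit sphere of $\mathbb R^k$, then $\Pr[|\langle u,a\rangle|>t\|a\|/\sqrt k]\le2e^{-t^2/2}$.

**Fact 2.2 (Positive definite matrices [Bha07, §6.1]).** Any positive definite $P,P'$ are joined by a geodesic $P_\tau=P^{1/2}e^{\tau H}P^{1/2}$, $\tau\in[0,1]$, with $H$ symmetric. The quantity $\mathrm{dist}(P,P')=\|H\|_F$ is a metric. The function $\tau\mapsto\frac12\|\log P_\tau\|_F^2$ has second derivative at least $\|H\|_F^2$.

**Definition 2.3 (Rank and mass at scale $s$).** A finite set $S$ is *$s$-independent* if each $x\in S$ has distance greater than $s$ from $\operatorname{span}(S\setminus\{x\})$. Its *mass* is

$$\max_{\xi\in\{\pm1\}^S}\Big\|\sum_{x\in S}\xi_xx\Big\|=\max_{\|v\|\le1}\sum_{x\in S}|\langle v,x\rangle|.$$

For a subset $\mathcal X$ of the unit ball, $\mathrm{rank}_s(\mathcal X)$ and $\mathrm{mass}_s(\mathcal X)$ are the suprema of the size and of the mass over its $s$-independent subsets. We set

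$$\mathcal R(\mathcal X)=\inf_{0<w\le s\le1}\left\{\frac{1+\mathrm{mass}_s(\mathcal X)+s\sqrt{\mathrm{rank}_w(\mathcal X)}}{N}+\sqrt{\frac{sw}{N}}\right\}.$$

Both $\mathrm{rank}_s$ and $\mathrm{mass}_s$ are nonincreasing in $s$ and vanish at $s=1$. They are monotone in $\mathcal X$, invariant under rotations, and subadditive under unions.

An $s$-independent set $\{x_i\}$ has *dual vectors* $x_i^*$ in its span. They satisfy $\langle x_i^*,x_j\rangle=\mathbb 1[i=j]$ and $\|x_i^*\|<1/s$, and $\sum_ix_ix_i^{*\top}$ is the orthogonal projector onto the span.

**Lemma 2.4.**

1. If $S\subseteq\mathcal X$ is $s$-independent, then $\sum_{x\in S}\|x\|^2\le\mathrm{mass}_s(\mathcal X)^2$. Moreover $s\sqrt{\mathrm{rank}_s}\le\mathrm{mass}_s\le\mathrm{rank}_s$.
2. Every finite set has an $s$-independent subset whose span is within distance $s$ of all its points.
3. If $\mathcal X$ is within distance $s/2$ of a $k$-dimensional subspace $V$, then $\mathrm{rank}_s(\mathcal X)\le2k$.

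*Proof.* (1) Average $\|\sum\xi_xx\|^2$ over random signs, and use $s<\|x\|\le1$.

(2) Among the subsets $S$ maximizing $s^{-|S|}\sqrt{\det\mathrm{Gram}(S)}$, take a smallest one. Adding a point multiplies this value by the point's distance from the span, divided by $s$. No addition increases the value, and every removal strictly decreases it.

(3) For an $s$-independent set of size $K$,
$$K=\sum_i\langle\Pi_Vx_i,x_i^*\rangle+\sum_i\langle x_i-\Pi_Vx_i,x_i^*\rangle\le k+K/2.\qquad\blacksquare$$

## 3 Tight Excess Empirical Risk for Every Feature Set

Section 3.1 proves that $\mathcal R$ is an upper bound on the excess empirical risk. Section 3.2 gives the matching lower bound.

### 3.1 Upper Bound via Look-Ahead Gradient Descent

**Theorem 3.1.** For every $B>0$, Algorithm 2 below is $(\varepsilon,\delta)$-DP. For every data set $D$ with feature set $X$, and every $\theta^*$ with $\|\theta^*\|\le B$, its output satisfies

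$$\mathbb E\,\mathcal L(\theta^{\rm priv};D)-\mathcal L(\theta^*;D)\le O\big(\log^7n\cdot\log(1/\delta)\big)\cdot LB\cdot\mathcal R(X).$$

There is no dependence on $p$, even in the logarithms. The algorithm takes the norm bound $B$ as input, as does the learning rate in [SSTT21].

The proof has three parts. We construct a stable data-dependent norm, optimize privately in that norm, and remove the ambient dimension by a random projection. In the first two parts the features lie in the unit ball of $\mathbb R^d$.

**A stable geometry:** Fix $s\in(0,1]$ and $\gamma\in(0,1/100]$, and put $\Lambda=\log(3n/s^2)$. Let $\psi$ be the convex function with $\psi(0)=0$ and $\psi'(z)=\min\{1,\max\{0,z\}\}$. For $x_i\ne0$ let $h_i(P)=\log(x_i^\top Px_i/(2s^2))$. Let $P\succ0$ minimize

$$\Psi(P)=\tfrac12\|\log P\|_F^2+\gamma\sum_{i:\,x_i\ne0}\psi(h_i(P)).$$

This is a penalized M-estimator of scatter of Tyler's type [Tyl87]. The geodesic convexity of such estimators is well known [Wie12, DT16].

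Along a geodesic, $h_i$ is the logarithm of a nonnegative combination of exponentials. It is therefore convex, and it is 1-Lipschitz for $\mathrm{dist}$. Since $\Psi$ is coercive, Fact 2.2 shows that it has a unique minimizer. Define

$$t_i=\psi'(h_i(P)),\qquad C=s^2P^{-1},\qquad f=\sum_i(1-t_i^2)\,\ell_i,\tag{1}$$

with $t_i=0$ if $x_i=0$. Thus $f$ downweights the records whose features are long in the norm $\|\cdot\|_{C^{-1}}$.

**Lemma 3.2.** Let $\mu=\mathrm{mass}_s(X)$ and $\kappa=10L\sqrt\Lambda$.

1. $s^2I\preceq C\preceq nI$ and $\operatorname{tr}C\le s^2d+\Lambda^2\mu^2$.
2. $n\mathcal L(\cdot\,;D)-f$ is $(2L\Lambda^2\mu/\gamma)$-Lipschitz for the Euclidean norm.
3. If $C',f'$ come from a neighbor $D'$, then $\|C^{-1/2}C'C^{-1/2}-I\|_F\le3\gamma$, and $f-f'$ is $\kappa$-Lipschitz for $\|\cdot\|_C$.

*Proof.* Zero features have constant losses, so we omit them. Put $u_i=P^{1/2}x_i/\|P^{1/2}x_i\|$. The derivative of $\Psi(P^{1/2}e^{\tau H}P^{1/2})$ at $\tau=0$ is $\operatorname{tr}(H\log P)+\gamma\sum_it_iu_i^\top Hu_i$. It vanishes for every symmetric $H$, so

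$$\log P^{-1}=\gamma\sum_it_iu_iu_i^\top.\tag{2}$$

In particular $P\preceq I$. Multiply (2) on both sides by $P^{-1/2}$. Since $z-1\le z\log z$, and $x_i^\top Px_i>2s^2$ whenever $t_i>0$, we get

$$s^2I\preceq C\preceq s^2I+\frac\gamma2\sum_it_ix_ix_i^\top\preceq nI.\tag{3}$$

Substituting $P^{-1}\preceq(n/s^2)I$ into (2) gives

$$\sum_it_iu_iu_i^\top\preceq(\Lambda/\gamma)I.\tag{4}$$

*Parts 1 and 2.* These are immediate if every $t_i$ is zero. Otherwise some feature is longer than $s$, so $\mu>s$.

Let $A$ be any set of indices with $t_i>0$. Apply Lemma 2.4(2) to $\{u_i:i\in A\}$ at scale $1/\sqrt2$. Let $S\subseteq A$ index the resulting subset, and let $\Pi$ project onto its span. Then $\|\Pi u_i\|^2\ge1/2$ for all $i\in A$, so (4) gives

$$\sum_{i\in A}t_i\le2\Lambda|S|/\gamma.$$

The set $\{x_i:i\in S\}$ is $s$-independent, because $P^{1/2}$ is a contraction and $\|P^{1/2}x_i\|>\sqrt2s$.

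Now suppose that weights $a_i\in[0,1]$ sum to at most $M$ on every $s$-independent set, where $M\ge s^2$. Taking $A=\{i:t_i>0,\ a_i>z\}$ gives $|S|\le M/z$. Therefore

$$\sum_it_ia_i\le\int_0^1\min\Big\{n,\frac{2\Lambda M}{\gamma z}\Big\}dz\le s^2+\frac{2\Lambda M}\gamma\log\frac n{s^2}\le\frac{2\Lambda^2M}\gamma.$$

With $a_i=\|x_i\|^2$ and $M=\mu^2$, this and (3) prove part 1. With $a_i=|\langle x_i,v\rangle|$ for a unit vector $v$, and $M=\mu$, it proves part 2, since $t_i^2\le t_i$.

*Part 3.* Let $r=\mathrm{dist}(P,P')$. Hold the numbers $t_i$ fixed and consider

$$G(Z)=\tfrac12\|\log Z\|_F^2+\gamma\sum_it_ih_i(Z).$$

Its derivative vanishes at $P$, so Fact 2.2 gives $G(P')\ge G(P)+r^2/2$. Add the corresponding inequality for $D'$. Each of the two unshared records contributes at most $\gamma r$, which leaves

$$r^2+\gamma\sum_{i\text{ shared}}(t_i-t_i')\big(h_i(P)-h_i(P')\big)\le2\gamma r.$$

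Each summand is at least $(t_i-t_i')^2$, because $\psi'$ is nondecreasing and 1-Lipschitz. Hence

$$r\le2\gamma,\qquad\sum_{i\text{ shared}}(t_i-t_i')^2\le\gamma.\tag{5}$$

The logarithms of the eigenvalues of $C^{-1/2}C'C^{-1/2}$ form a vector of norm $r$. This gives the Frobenius bound.

Next fix $v$ with $\|v\|_C\le1$, and let $S$ be the set of shared records with $t_i\ne t_i'$. For $i\in S$, one of $h_i(P),h_i(P')$ is below 1, so both are at most $1+2\gamma$. Write $\langle x_i,v\rangle=\|P^{1/2}x_i\|\langle u_i,P^{-1/2}v\rangle$ and apply (4). Doing the same for $D'$, where $\|v\|_{C'}^2\le e^{2\gamma}$, we obtain

$$\max\Big\{\sum_{i\in S}t_i^2\langle x_i,v\rangle^2,\ \sum_{i\in S}t_i'^2\langle x_i,v\rangle^2\Big\}\le2e^{1+4\gamma}\frac\Lambda\gamma\le\frac{6\Lambda}\gamma.$$

By Cauchy–Schwarz and (5), $\sum_{i\in S}|t_i^2-t_i'^2|\,|\langle x_i,v\rangle|\le2\sqrt{6\Lambda}$.

An unshared record with nonzero weight has $h_i<1$ in its own data set, so $|\langle x_i,v\rangle|\le\sqrt6$. The Lipschitz constant of $f-f'$ is therefore at most $L(2\sqrt{6\Lambda}+2\sqrt6)\le0.98\kappa$. ∎

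**Optimizing in this geometry:** The next algorithm works on a Euclidean ball. The number of steps is logarithmic, which limits what the noise reveals about $C$.

> **Algorithm 1: Look-ahead private gradient descent**
>
> **Input:** data with features in $\mathbb R^d$, radius $R$, scale $s$, privacy parameters $\varepsilon,\delta$.
>
> 1. Set $T=\lceil\log_2(n^2\sqrt d/s)\rceil$, $J=T-1$, $\Gamma=\log(4T/\delta)$, and
> $$\gamma=\frac{\varepsilon}{600T^{3/2}\Gamma},\qquad\sigma=\frac{48T\sqrt\Gamma\,\kappa}\varepsilon,\qquad\eta_j=\frac{2^{-j}\sqrt n\,R}\sigma.$$
> 2. Compute $C$ and $f$ from (1). Let $F_J=f$ on $\{\|c\|\le R\}$, and $F_J=+\infty$ elsewhere.
> 3. For $j=J,\dots,0$, define
> $$M_j(\theta)=\min_c\Big\{F_j(c)+\frac{\|c-\theta\|_C^2}{2\eta_j}\Big\},$$
> with minimizer $c_j(\theta)$. For $j\ge1$, define $F_{j-1}(c)=\mathbb EM_j(c+\sigma\eta_j\zeta)$, where $\zeta\sim\mathcal N(0,C^{-1})$.
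> 4. Set $\theta_0=0$. For $j=0,\dots,J$, draw $\theta_{j+1}\sim\mathcal N\big(c_j(\theta_j),\sigma^2\eta_{j+1}^2C^{-1}\big)$.
> 5. **Return** the Euclidean projection of $\theta_T$ onto the ball of radius $R$.

By the standard properties of Moreau envelopes, $M_j$ is finite and convex, with Lipschitz gradient

$$q_j(\theta):=\nabla M_j(\theta)=C(\theta-c_j(\theta))/\eta_j\in\partial F_j(c_j(\theta)).$$

For $j<J$, differentiating under the expectation gives

$$q_j(\theta_j)=\nabla F_j(c_j(\theta_j))=\mathbb E[q_{j+1}(\theta_{j+1})\mid\theta_j].$$

Thus Step 4 is preconditioned noisy gradient descent whose gradients form a *martingale*. Each one is the conditional expectation of the final subgradient. We abbreviate $q_j=q_j(\theta_j)$ and $c_j=c_j(\theta_j)$.

For the analysis, fix $D$ and change variables by $\theta\mapsto C^{1/2}\theta$. In these *whitened coordinates* the run on $D$ uses the matrix $I$, so $\theta_{j+1}=c_j+\sigma\eta_{j+1}g_{j+1}$ with $g_{j+1}$ standard Gaussian. By Lemma 3.2(3), the run on a neighbor $D'$ uses a matrix $A=I+\Delta$ with $\|\Delta\|_F\le3\gamma$, and $f-f'$ is $\kappa$-Lipschitz.

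**Lemma 3.3.** In whitened coordinates, $\mathbb Eq_Jq_J^\top\preceq T\sigma^2I$. For each $j$, with probability at least $1-\sqrt2e^{-\Gamma}$,

$$\|\Delta q_j\|\le\sigma\|\Delta\|_F\big(1+2\sqrt{T\Gamma}\big).$$

*Proof.* Unrolling the iteration gives $c_J=-\sum_{j=0}^J\eta_jq_j+\sigma\sum_{j=1}^J\eta_jg_j$. Taking expectations gives $\mathbb Ec_J=-q_0\sum_j\eta_j$. Since $C\preceq nI$, the whitened ball has radius at most $\sqrt nR$. Hence $\|q_0\|\le\sqrt nR/\eta_0=\sigma$.

The map $q_j(\cdot)$ is $1/\eta_j$-Lipschitz. Given the past, $q_j$ is therefore a $\sigma$-Lipschitz function of $g_j$. By Fact 2.1(1), every martingale increment has covariance at most $\sigma^2I$, which proves the first claim.

The same fact shows that $Z=q_j-q_0$ satisfies $\mathbb Ee^{\langle v,Z\rangle}\le e^{T\sigma^2\|v\|^2/2}$ for every $v$. Assume $\Delta\ne0$, and let $\alpha=1/(4T\sigma^2\|\Delta\|_F^2)$. For an independent standard Gaussian $g$,

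$$\mathbb Ee^{\alpha\|\Delta Z\|^2}=\mathbb Ee^{\sqrt{2\alpha}\langle\Delta g,Z\rangle}\le\mathbb Ee^{\alpha T\sigma^2\|\Delta g\|^2}=\det\Big(I-\frac{\Delta^2}{2\|\Delta\|_F^2}\Big)^{-1/2}\le\sqrt2.$$

Markov's inequality and $\|q_0\|\le\sigma$ give the second claim. ∎

The norm $\|q_j\|$ may be of order $\sigma\sqrt d$, yet the bound on $\|\Delta q_j\|$ has no such factor. The next lemma shows that only $\Delta q_j$ matters for sensitivity.

**Lemma 3.4.** In whitened coordinates, for every $j$ and $\theta$,

$$\|c_j(\theta)-c_j'(\theta)\|\le4\eta_j\big(\kappa+\|\Delta q_j(\theta)\|+\sigma\|\Delta\|_F\big).$$

*Proof.* Start both runs from $\theta$ at step $j$. For $k>j$, couple their noise as $\sigma\eta_kg_k$ and $\sigma\eta_kA^{-1/2}g_k$. Adopt the conventions $g_j=0$ and $c_{j-1}=c_{j-1}'=\theta$.

For $j\le k\le J$, let $a_k=c_k-c_{k-1}$, $a_k'=c_k'-c_{k-1}'$ and $e_k=a_k-a_k'$. Then $q_k=\sigma g_k-a_k/\eta_k$ and $q_k'=\sigma A^{1/2}g_k-Aa_k'/\eta_k$. Subtracting,

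$$q_k-q_k'=r_k-Ae_k/\eta_k,\qquad r_k:=\sigma(A-A^{1/2})g_k-\Delta q_k.$$

Adding the subgradient inequalities for $q_J\in\partial F_J(c_J)$ and $q_J'\in\partial F_J'(c_J')$ gives

$$\langle q_J-q_J',c_J-c_J'\rangle\ge-\kappa\|c_J-c_J'\|.$$

Here $c_J-c_J'=\sum_ke_k$. Both $(q_k)$ and $(q_k')$ are martingales for the filtration generated by $(g_k)$, and $e_k$ is adapted to it. Thus

$$-\kappa\sum_k\mathbb E\|e_k\|\le\sum_k\mathbb E\langle q_k-q_k',e_k\rangle=\sum_k\mathbb E\langle r_k,e_k\rangle-\sum_k\frac{\mathbb E\|e_k\|_A^2}{\eta_k}.$$

By Cauchy–Schwarz,

$$\lambda_{\min}(A)^2\sum_{k\ge j}\frac{\mathbb E\|e_k\|^2}{\eta_k}\le\sum_{k\ge j}\eta_k\,\mathbb E(\kappa+\|r_k\|)^2.\tag{6}$$

We have $\lambda_{\min}(A)\ge0.9$ and $\|A-A^{1/2}\|_F\le\|\Delta\|_F$. The covariance bound on martingale increments gives

$$\mathbb E\|\Delta q_k\|^2\le\|\Delta q_j\|^2+(k-j)\sigma^2\|\Delta\|_F^2.$$

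Keep only the term $k=j$ on the left of (6), and use $\eta_k=2^{j-k}\eta_j$. This yields

$$0.81\,\|e_j\|^2\le3\eta_j^2\big(2\kappa^2+2\|\Delta q_j\|^2+4\sigma^2\|\Delta\|_F^2\big).$$

Since $e_j=c_j(\theta)-c_j'(\theta)$, the lemma follows. ∎

**Proposition 3.5.** For every $\varepsilon\in(0,1]$, Algorithm 1 is $(\varepsilon,\delta)$-DP. For every $u^*$ with $\|u^*\|\le R$, its output $\hat u$ satisfies

$$\mathbb E\mathcal L(\hat u;D)-\mathcal L(u^*;D)\le O(T^{7/2}\Gamma)\cdot LR\cdot\frac{1+\mathrm{mass}_s(X)+s\sqrt d}{\varepsilon n}.$$

*Proof. Privacy.* We bound the log-likelihood ratio of the whole trajectory under the run on $D$. Work in whitened coordinates and put

$$v_j=\frac{c_j(\theta_j)-c_j'(\theta_j)}{\sigma\eta_{j+1}}.$$

By Lemmas 3.3 and 3.4, except with probability $\sqrt2e^{-\Gamma}$,

$$\|v_j\|\le\frac{8\kappa}\sigma+96\gamma\sqrt{T\Gamma}\le\frac\varepsilon{3T\sqrt\Gamma}.$$

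Write $g=g_{j+1}$, which is independent of $v_j$. Step $j$ contributes

$$\tfrac12(g^\top\Delta g-\operatorname{tr}\Delta)+\tfrac12(\operatorname{tr}\Delta-\log\det A)+\langle Av_j,g\rangle+\tfrac12\|v_j\|_A^2$$

to the log-likelihood ratio. When the bound on $v_j$ holds, the four terms are bounded as follows.

- The first is at most $6\gamma\Gamma\le\varepsilon/(100T)$, except with probability $e^{-\Gamma}$, by Fact 2.1(2).
- The second is at most $\frac12\|\Delta\|_F^2\le\varepsilon/(100T)$.
- The third is at most $\|Av_j\|\sqrt{2\Gamma}\le\varepsilon/(2T)$, except with probability $e^{-\Gamma}$.
- The fourth is at most $\varepsilon/(10T)$.

Summing over the $T$ steps, the log-likelihood ratio is at most $\varepsilon$, except with probability $4Te^{-\Gamma}=\delta$.

*Risk.* Let $\mu=\mathrm{mass}_s(X)$, and return to the original coordinates. If $q_J$ is the whitened gradient, then $C^{1/2}q_J\in\partial F_J(c_J)$. By Lemmas 3.3 and 3.2(1),

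$$\mathbb Ef(c_J)-f(u^*)\le2R\,\mathbb E\|C^{1/2}q_J\|\le2R\sigma\sqrt{T\operatorname{tr}C}\le2R\sigma\sqrt T\,(s\sqrt d+\Lambda\mu).$$

By Lemma 3.2(2), replacing $f$ with $n\mathcal L$ adds at most $4RL\Lambda^2\mu/\gamma$. The last noise draw satisfies

$$\mathbb E\|\hat u-c_J\|\le\sigma\eta_T\sqrt d/s\le R/n.$$

Substituting the parameters and using $\Lambda\le2T$ proves the bound. ∎

**Removing the ambient dimension:** We now use a random projection, as in [ABGMU22], and select its dimension and the scale privately.

> **Algorithm 2: Scale-adaptive private GLM**
>
> **Input:** data set $D$, norm bound $B$, privacy parameters $\varepsilon,\delta$.
>
> 1. Set $\lambda=6\sqrt{\log n}$ and $R=2\lambda B$. List the $H=O(\log^2n)$ pairs $(d,s)$ of powers of two with $1\le d\le512n$ and $1/(2n)\le s\le1$.
> 2. For each pair, draw $\Phi\in\mathbb R^{d\times p}$ with independent $\mathcal N(0,1/(\lambda^2d))$ entries. Replace each $x_i$ by $\Phi x_i$, or by $0$ if $\|\Phi x_i\|>1$. Run Algorithm 1 with parameters $(R,s,\varepsilon/(2H),\delta/H)$, and keep the candidate $\Phi^\top\hat u$.
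> 3. **Return** a candidate chosen by the $(\varepsilon/2)$-DP exponential mechanism to minimize
> $$\frac1n\sum_i\Big(\ell\big([\langle\theta,x_i\rangle]_R;y_i\big)-\ell(0;y_i)\Big).$$

*Proof of Theorem 3.1.* The projections are independent of the data and act on each record separately. The score has sensitivity $2LR/n$. Privacy therefore follows from Proposition 3.5 and composition.

For the risk, fix $0<w\le s\le1$. By Lemma 2.4(2), there is a subspace $V$ containing $\theta^*$, of dimension at most $\mathrm{rank}_w(X)+1$, that is within distance $w$ of every feature. Consider the candidate $(d,s')$ whose coordinates are the smallest grid values satisfying

$$d\ge\max\{16(\mathrm{rank}_w(X)+1),\ 224\log n,\ Nw/s\},\qquad s'\ge s.$$

Define two events.

- $\mathcal E_1$: for every candidate, $\Phi$ is a contraction on the span of any $d$ or fewer features, where $d$ is that candidate's dimension.
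- $\mathcal E_2$: for the candidate $(d,s')$, we have $\|\Phi v\|\ge\|v\|/(2\lambda)$ for all $v\in V$.

Apply Fact 2.1(3) with $t=4\sqrt{\log n}$ and take a union bound over at most $n^d$ spans per candidate. This gives $\Pr[\mathcal E_1^c]\le Hn^{-7}$. The same fact with $t=1/4$ gives $\Pr[\mathcal E_2^c]\le n^{-7}$.

The excess risk is always at most $LB+LR\sum_\Phi\frac1n\sum_i\|\Phi x_i\|$, whose root mean square is at most $LB(1+2H)$. By Cauchy–Schwarz, failure of either event contributes $O(LB/n)$ to the expectation.

On $\mathcal E_1$, no feature is zeroed and no prediction is truncated. An $s'$-independent set of projected features has at most $d$ elements. By the contraction property, its preimage is $s'$-independent and has at least the same mass. Hence

$$\mathrm{mass}_{s'}(\Phi X)\le\mathrm{mass}_s(X).$$

On $\mathcal E_2$, let $u^*$ be the least-norm solution of $\Pi_V\Phi^\top u^*=\theta^*$. Then $\|u^*\|\le R$, and $u^*$ depends only on $\Phi\Pi_V$. Moreover,

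$$\langle\Phi x_i,u^*\rangle-\langle x_i,\theta^*\rangle=\langle\Phi(x_i-\Pi_Vx_i),u^*\rangle.$$

Given $\Phi\Pi_V$, the right side is a centered Gaussian with standard deviation at most $2Bw/\sqrt d$. Replacing $\theta^*$ by $\Phi^\top u^*$ thus costs at most $2LBw/\sqrt d\le2LB\sqrt{sw/N}$ in expectation.

The selection step costs $O(LR\log(2H)/N)$. Proposition 3.5 contributes

$$O(HT^{7/2}\Gamma)\cdot LR\cdot\frac{1+\mathrm{mass}_s(X)+s'\sqrt d}N,$$

where $T=O(\log n)$ and $\Gamma=\log(4TH/\delta)$. Since $s'\le\max\{2s,1/n\}$,

$$s'\sqrt d=O\big(\sqrt{\log n}+s\sqrt{\mathrm{rank}_w(X)}+\sqrt{swN}\big).$$

Summing these contributions and taking the infimum over $s,w$ completes the proof. ∎

**Note:** The proof uses only the *average* distance of the features from $V$. So $\mathrm{rank}_w(X)$ may be replaced by the least dimension of a subspace at average distance at most $w$. For example, dimension $k$ suffices when the eigenvalues of $\frac1n\sum_ix_ix_i^\top$ beyond the $k$-th sum to at most $w^2$.

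### 3.2 Lower Bound via Random Rotations

The lower bound uses the absolute loss, as in [SSTT21].

**Theorem 3.6.** Let $\mathcal X$ be any subset of the unit ball of $\mathbb R^p$ that contains $0$ and a unit vector. Let $\ell(z;y)=|z-y|$ and $\delta\le1/(10n)$. For every $(\varepsilon,\delta)$-DP algorithm $\mathcal A$ with outputs in $\mathbb R^p$, there are an orthogonal matrix $U$ and a data set $D$ of size $n$ with features in $\mathcal X\cup U\mathcal X$ such that $\mathcal L(\cdot\,;D)$ has a global minimizer $\theta^*$ of norm 1 and

$$\mathbb E\mathcal L(\mathcal A(D);D)-\mathcal L(\theta^*;D)=\Omega\big(\mathcal R(\mathcal X)/\log^2n\big).$$

The implied constant is universal. Scaling the loss and the labels multiplies the bound by $LB$.

Subadditivity of rank and mass gives $\mathcal R(\mathcal X\cup U\mathcal X)\le2\mathcal R(\mathcal X)$. Theorems 3.1 and 3.6 therefore show that **the minimax excess risk on this class is $\tilde\Theta(LB\,\mathcal R(\mathcal X))$, for every such $\mathcal X$.**

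The rotated copy expresses that the algorithm does not know where the features lie. Consider any risk bound that is a monotone function of the feature set and grows by at most a constant factor when a rotated copy is added. The bound $\sqrt{\mathrm{rank}}/N$ is an example. Theorem 3.6 shows that every such bound is $\tilde\Omega(\mathcal R)$. It makes no claim about bounds that also exploit the labels or the multiplicities of the features.

The full proof is in Appendix A, and we outline it here. The data set has two parts. A fixed $w$-independent set penalizes outputs that are large on a certain subspace $W$. A set of large mass, independent at scale about $s$, is rotated randomly inside $W$.

An accurate output must correlate with the signed sum of the second set. It then correlates with a dual vector of that set. Each dual vector points in a uniformly random direction given the other records, so the correlation reveals the presence of one record. This is a tracing argument in the tradition of [BUV14, DSSUV15]. Turning a constraint into a penalty is related to the reductions in [LLL21].

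## 4 Rates for Approximately Low-Rank Features

We now derive the table in Section 1.1. Constants may depend on $b>0$ and on the constant in the decay assumption.

**Corollary 4.1.** Suppose that, for every $k\ge1$, the features lie within $O(k^{-b})$ of some $k$-dimensional subspace. Then Algorithm 2 has excess risk

$$\tilde O\big(LB\,N^{-1+1/(2+3b+2b^2)}\big).$$

For $p>n$ and $\delta\le1/(10n)$, the exponent is optimal.

*Proof.* Lemma 2.4 gives $\mathrm{mass}_s\le\mathrm{rank}_s=O(s^{-1/b})$. Take

$$K=N^{1/(2+3b+2b^2)},\qquad s=K^{-b},\qquad w=K^{-2b(1+b)}.$$

Every term in $\mathcal R$ is then $O(K/N)$.

For optimality, take $\mathcal X=\{0,e_0\}\cup\{(e_0+j^{-b}e_j)/2:1\le j\le n\}$. Every $\mathcal X\cup U\mathcal X$ satisfies the decay assumption. The vectors with $j\le k$ have mass at least $k/2$, and they are $s$-independent for $s<k^{-b}/2$. So $1+\mathrm{mass}_s$ and $1+\mathrm{rank}_s$ are both $\Omega(\min\{s^{-1/b},n\})$.

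Suppose a pair $(s,w)$ gives the value $Q/N$ in the definition of $\mathcal R$, with $Q\le cK$ for a small constant $c$. The mass term forces $s=\Omega(Q^{-b})$. Since $K^{2+2b}\le n$, the rank term then forces $w=\Omega(Q^{-2b(1+b)})$. Finally, $Q^2\ge swN$ gives $Q=\Omega(K)$. Hence $\mathcal R(\mathcal X)=\Omega(K/N)$, and Theorem 3.6 applies. ∎

Distances to subspaces do not determine the risk. The next features satisfy the same assumption with $b=1/2$, for which Corollary 4.1 gives $N^{-3/4}$, but they have much smaller mass.

**Corollary 4.2.** If all features lie in $\{0\}\cup\{j^{-1/2}e_j:1\le j\le p\}$ for an unknown orthonormal basis, then Algorithm 2 has excess risk $\tilde O(LB/N)$.

*Proof.* Take $s=w=N^{-1/2}$. Then $\mathrm{rank}_w\le N$ and $\mathrm{mass}_s^2\le\sum_{j\le N}1/j$. ∎

This rate is optimal up to logarithms by Theorem 3.6, because $\mathcal R\ge1/N$.

**Comparison with restricted Lipschitz continuity:** Suppose the gradients of $\mathcal L$ lie within $O(Lk^{-c})$ of a $k$-dimensional subspace for every $k$, where $c>1/2$. Li et al. [L+22] then obtain $\tilde O(LB\,N^{-2c/(1+2c)})$.

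Under the assumption of Corollary 4.1, the $2k$-th eigenvalue of $\frac1n\sum_ix_ix_i^\top$ is $O(k^{-2b-1})$. Their theorem therefore applies with $c=b+1/2$, which gives the entries in the table. No larger $c$ is valid in general. To see this, use the absolute loss with zero labels, and repeat the feature $j^{-b}e_j$ with frequency proportional to $1/j$.

## References

- [ABGMU22] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. arXiv:2205.03014.
- [B+24] G. Brown et al. Insufficient statistics perturbation: stable estimators for private least squares. arXiv:2404.15409.
- [BGSUZ21] G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. arXiv:2106.13329.
- [Bha07] R. Bhatia. *Positive Definite Matrices*. Princeton, 2007.
- [BHS23] G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250.
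- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.
- [BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.
- [DHK23] J. Duchi, S. Haque, R. Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078.
- [DJYZZ24] Y. Dagan, M. Jordan, X. Yang, L. Zakynthinou, N. Zhivotovskiy. Dimension-free private mean estimation for anisotropic distributions. arXiv:2411.00775.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- [DS01] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- [DSSUV15] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS 2015.
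- [DT16] L. Dümbgen, D. Tyler. Geodesic convexity and regularized scatter estimators. Preprint, 2016.
- [EHJK19] W. E, M. Hutzenthaler, A. Jentzen, T. Kruse. On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *J. Sci. Comput.*, 2019.
- [FKT20] V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
- [Gil08] M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- [GLSUZ26] R. Gaucher, E. Linder, A. Smith, J. Ullman, L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615.
- [JT14] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML 2014.
- [KMMST25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.
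- [KRRT20] P. Kairouz, M. Ribero, K. Rush, A. Thakurta. Fast dimension independent private AdaGrad on publicly estimated subspaces. arXiv:2008.06570.
- [L+22] X. Li, D. Liu, T. Hashimoto, H. Inan, J. Kulkarni, Y. T. Lee, A. Thakurta. When does differentially private learning not suffer in high dimensions? arXiv:2207.00160.
- [LLL21] Y. T. Lee, D. Liu, Z. Lu. The power of sampling: dimension-free risk bounds in private ERM. arXiv:2105.13637.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [SS21] V. Singhal, T. Steinke. Privately learning subspaces. NeurIPS 2021.
- [SSTT21] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS 2021; arXiv:2006.06783.
- [Tsf24] E. Tsfadia. On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
- [Tyl87] D. Tyler. A distribution-free M-estimator of multivariate scatter. *Annals of Statistics*, 1987.
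- [Wie12] A. Wiesel. Geodesic convexity and covariance estimation. *IEEE Trans. Signal Processing*, 2012.
- [ZS16] H. Zhang, S. Sra. First-order methods for geodesically convex optimization. COLT 2016.
- [ZWB21] Y. Zhou, Z. S. Wu, A. Banerjee. Bypassing the ambient dimension: private SGD with gradient subspace identification. ICLR 2021.

## Appendix A: Proof of the Lower Bound in Theorem 3.6

Put $Q=N\mathcal R(\mathcal X)$, $n_1=\lfloor1/\varepsilon\rfloor$ and $\lambda=6\sqrt{\log n}$. Taking $s=w=1$ shows that $Q\le2\sqrt N$. All data sets below are padded to size $n$ with records $(0,0)$.

**Small $Q$:** Let $x\in\mathcal X$ be a unit vector, and let $D_\pm$ contain $n_1$ copies of $(x,\pm1)$. Then $\pm x$ is a minimizer. Group privacy gives

$$\Pr[\langle x,\mathcal A(D_+)\rangle>0]\le e\Pr[\langle x,\mathcal A(D_-)\rangle>0]+e/10.$$

So on one of these data sets the excess risk is at least $n_1/n$ with probability at least $1/6$. This proves a lower bound of $1/(12N)$. We may therefore assume that $Q\ge C_0\log^2n$ for a large universal constant $C_0$.

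**Choosing the scales:** Let $s_0=Q/(8\sqrt N)\le1/4$. Let $s$ be the smallest power of two in $[s_0,1]$ with $\mathrm{mass}_s\le Q/4$. It exists because $\mathrm{mass}_1=0$.

Put $w=s_0^2/s$. Then $1/n\le w\le s$ and $\sqrt{swN}=Q/8$. The definition of $Q$ gives $s\sqrt{\mathrm{rank}_w}\ge Q/2$.

We also have

$$\mathrm{mass}_{s/4}>Q/8.\tag{7}$$

If $s/2\ge s_0$, this follows from the minimality of $s$. Otherwise $w>s/4$, and Lemma 2.4(1) gives $\mathrm{mass}_{s/4}\ge w\sqrt{\mathrm{rank}_w}>Q/8$.

Set $m=\lfloor(Q/(16s))^2\rfloor$. Then

$$m\le\min\{\mathrm{rank}_w,N/4\},\qquad s\sqrt m\ge Q/32,\qquad Nw/\sqrt m\ge Q/4.\tag{8}$$

**The fixed records:** Choose a $w$-independent set $v_1,\dots,v_m\in\mathcal X$. Let $V$ be the matrix with these rows, with singular values $\tau_1,\dots,\tau_m$. We have

$$\sum_j\tau_j^2\le m,\qquad\sum_j\tau_j^{-2}=\sum_j\|v_j^*\|^2\le m/w^2.$$

So at least $m/2$ singular values lie in $[w/2,2]$. Some interval $[\tau,2\tau]$ therefore contains $k\ge m/(2\lceil\log_2(4n)\rceil)$ of them. Let $W$ be the span of the corresponding right singular vectors. For all $j$ and $\theta$,

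$$\|\Pi_Wv_j\|\le2\tau,\qquad\|V\theta\|\ge\tau\|\Pi_W\theta\|.$$

Put $\beta=2\tau\lambda/\sqrt k$ and $\rho=2\lambda\sqrt{m/k}=O(\log n)$. Define

$$\phi(\theta)=\Pi_W\sum_j[\langle v_j,\theta\rangle]_\beta\,v_j^*.$$

Then $\|\phi(\theta)\|\le\beta\sqrt m/\tau=\rho$ for every $\theta\in\mathbb R^p$.

Include $n_2=\lfloor n/(4m)\rfloor\ge n/(8m)$ copies of each of $(v_j,\beta)$ and $(v_j,-\beta)$. These are at most $n/2$ records. Up to an additive constant, their total loss is

$$2n_2\sum_j\big(|\langle v_j,\theta\rangle|-\beta\big)_+.$$

**The rotated records:** Deleting a vector changes the mass of a set by at most 1. By (7), there is thus an $(s/4)$-independent set $x_1,\dots,x_K\in\mathcal X$ whose mass $\mu$ satisfies

$$\frac Q{400\rho^2}\le\mu\le\frac Q{200\rho^2}.\tag{9}$$

Averaging over signs gives $K\le16\mu^2/s^2$. By (8) and (9), $K\le m/\rho^4\le k/2$.

Choose signs $\xi_i$ such that $z_0=\sum_i\xi_ix_i$ has norm $\mu$. Let $U$ be a fixed orthogonal map sending $\operatorname{span}\{x_i\}$ into $W$, followed by a uniformly random orthogonal map of $W$ that fixes $W^\perp$. Put $z=Uz_0$ and $\theta^*=z/\mu$.

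Include $n_1$ copies of each record $(Ux_i,\langle x_i,z_0\rangle/\mu)$. These are at most $n/4$ records, and their labels do not depend on $U$. Their total loss is zero at $\theta^*$. At any $\theta$, it is at least

$$n_1\sum_i\xi_i\langle Ux_i,\theta^*-\theta\rangle=n_1(\mu-\langle z,\theta\rangle).$$

**Accuracy forces correlation:** Call $U$ *good* if, for all $j$,

$$|\langle\theta^*,v_j\rangle|\le\beta,\qquad|\langle\theta^*,v_j^*\rangle|\le\frac\lambda{w\sqrt k}.$$

The vector $\theta^*$ is uniform on the unit sphere of $W$. By Fact 2.1(4), $U$ is good with probability at least $1-4n^{-17}$.

For good $U$, the vector $\theta^*$ minimizes both parts of the loss, so it is a global minimizer. Since $z=\sum_j\langle z,v_j^*\rangle v_j$,

$$|\langle z,\theta-\phi(\theta)\rangle|\le\frac{\lambda\mu}{w\sqrt k}\sum_j\big(|\langle v_j,\theta\rangle|-\beta\big)_+.$$

By (8) and (9), $\mu\le Nw/(2\rho\sqrt m)$. This implies $n_1\lambda\mu/(w\sqrt k)\le n/(4m)\le2n_2$. The fixed records therefore pay for the difference between $\theta$ and $\phi(\theta)$, and every $\theta\in\mathbb R^p$ satisfies

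$$\mathcal L(\theta;D)-\mathcal L(\theta^*;D)\ge\frac{n_1}n\big(\mu-\langle z,\phi(\theta)\rangle\big).\tag{10}$$

**Privacy prevents correlation:** Obtain $D^{(i)}$ from $D$ by replacing the copies of the $i$-th rotated record with $(0,0)$. This data set depends on $U$ only through $(Ux_l)_{l\ne i}$.

Given those vectors, $Ux_i^*$ is uniform on a sphere of radius at most $4/s$ in a subspace of dimension $k-K+1\ge k/2$. Put

$$a=\frac{3\rho^2}{s\sqrt m}\ \ge\ \lambda\rho\cdot\frac4s\sqrt{\frac2k}.$$

Fact 2.1(4) gives $\Pr[|\langle\phi(\mathcal A(D^{(i)})),Ux_i^*\rangle|>a]\le2n^{-18}$.

Let $\hat\phi=\phi(\mathcal A(D))$. Apply group privacy for each fixed $U$, average over $U$, and take a union bound over $i$. Then $|\langle\hat\phi,Ux_i^*\rangle|\le a$ for all $i$, except with probability

$$K(2en^{-18}+en_1\delta)\le1/10.$$

Now $z=\sum_i\langle z,Ux_i\rangle Ux_i^*$, and $\sum_i|\langle z,Ux_i\rangle|\le\mu^2$ by the definition of mass. On this event, (8) and (9) give

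$$\langle z,\hat\phi\rangle\le\mu^2a\le96\mu^2\rho^2/Q\le\mu/2.$$

Hence there is a good $U$ for which this inequality holds with probability at least $1/2$ over $\mathcal A$. For that $U$ the excess risk is always nonnegative. By (10), its expectation is at least

$$\frac{n_1\mu}{4n}=\Omega\Big(\frac Q{N\log^2n}\Big).\qquad\blacksquare$$

## Appendix B: Implementation with Polynomially Many Convex Optimizations

We work with real arithmetic, Gaussian sampling and eigendecompositions. We also use an oracle for the non-private strongly convex problem

$$\min_{\|c\|\le R}\Big\{f(c)+\frac{\|c-\theta\|_C^2}{2\eta}\Big\}.$$

**Proposition B.1.** The guarantees of Theorem 3.1 can be attained with $\mathrm{poly}(n,p,\log(1/\delta))$ operations and oracle calls.

*Proof.* It suffices to implement each call to Algorithm 1. In these calls, $d$, $1/s$, $1/\varepsilon$ and $2^T$ are polynomial in $n$.

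**Computing the geometry:** Since $\Psi(I)\le n\Lambda$, the minimizer lies within distance $r=\sqrt{2n\Lambda}$ of $I$. On that ball, $\Psi$ is geodesically convex and $G$-Lipschitz with $G=r+n$. The sectional curvature is nonpositive and bounded below by a constant. In this setting, $t$ steps of the Riemannian subgradient method have objective error $O(rG\sqrt{(1+r)/t})$ [ZS16].

By strong convexity, polynomially many steps give $\hat P$ with $\mathrm{dist}(\hat P,P)\le\iota:=\gamma s/(100n)$. Using $\hat P$ changes each $t_i$ by at most $\iota$, and changes $C$ by a factor of at most $e^{\iota}$. It changes $f$ by a function that is $(2\iota nL/s)$-Lipschitz for $\|\cdot\|_C$.

The slack in the proof of Lemma 3.2 preserves part 3 and the bound $C\preceq nI$. The other bounds change by constant factors, plus an additive $L$ in part 2. So Proposition 3.5 is unaffected.

**Computing the gradients:** We apply multilevel Monte Carlo [Gil08] recursively, in the spirit of multilevel Picard iteration [EHJK19]. Work in whitened coordinates and put $\nu=\sigma\sqrt d$.

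We claim that, for every $j$, $\theta$ and integer $l\ge0$, one can estimate $q_j(\theta)$ with root-mean-square error at most $2^{-l}\nu$ using at most $8^{l+6(J-j)}$ oracle calls. Call this a *level-$l$ estimate*. For $j=J$, one call gives the exact value. We proceed by backward induction on $j$.

For $l=0$, call the oracle with $\bar\eta=\sum_{k=j}^J\eta_k$ to get $\bar c$, and return $\bar q=(\theta-\bar c)/\bar\eta$. Repeat the derivation of (6), taking the second process to be $q_k'=\bar q$ and $a_k'=-\eta_k\bar q$. Here $A=I$, $\kappa=0$ and $r_k=\sigma g_k$. This gives

$$\eta_j\|q_j(\theta)-\bar q\|^2\le\sum_{k>j}\eta_k\nu^2\le\eta_j\nu^2.$$

Next we estimate $\nabla F_j(c)=\mathbb Eq_{j+1}(c+\sigma\eta_{j+1}g)$. Let $Y_i$ be a level-$i$ estimate of the integrand, and let $Y_{-1}=0$. For each $0\le i\le l$, average $6^{l-i}$ independent copies of $Y_i-Y_{i-1}$, using the same $g$ within each copy. Then sum these averages.

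The bias is at most $2^{-l}\nu$. Each difference has total variance at most $9\cdot4^{-i}\nu^2$, where for $i=0$ we use Fact 2.1(1). The sum therefore has variance at most $27\cdot4^{-l}\nu^2$ and error at most $6\cdot2^{-l}\nu$. It uses at most $8^{l+1+6(J-j-1)}$ calls.

Finally, $q_j(\theta)$ is the fixed point of

$$q\mapsto\tfrac12\big(q+\nabla F_j(\theta-\eta_jq)\big).$$

This map is a $\frac12$-contraction, because $F_j$ is convex and $(2/\eta_j)$-smooth. Start from a level-$(l-1)$ estimate and apply the map twice, using the estimator above with parameter $l+4$. The resulting error is at most

$$\tfrac14\cdot2^{1-l}\nu+\tfrac34\cdot6\cdot2^{-l-4}\nu\le2^{-l}\nu.$$

The total number of calls is at most $1+2\sum_{i=1}^l8^{i+5+6(J-j-1)}\le8^{l+6(J-j)}$. This proves the claim.

**Effect of the approximation:** Take $O(\log(nT/\delta))$ independent estimates, and keep one with the smallest median distance to the others. At polynomial cost, this gives error at most $\iota'\sigma$ except with probability $\delta/(nT)$, where $\iota'=\varepsilon/(10nT\sqrt\Gamma)$.

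Outside the failure events, the mean of each Gaussian step moves by at most $2\iota'$ standard deviations. Apply the likelihood-ratio computation of Proposition 3.5 with $\Delta=0$. On the same data set, the implemented and exact trajectories are then $(\varepsilon,O(\delta))$-indistinguishable in both directions. Their total variation distance is $O(T\iota'+\delta/n)=O(1/n)$.

Chaining through the exact trajectories on $D$ and $D'$ shows that the implementation is $(3\varepsilon,O(\delta))$-DP. Its expected risk changes by $O(LR/n)$. Rescaling $\varepsilon$ and $\delta$ by constants completes the proof. ∎
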